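\documentclass[preprint,12pt,3p]{elsarticle}
\biboptions{sort&compress}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the weak-selection formula for binary decisions with
social influence on static and exogenously switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a group chooses between two options, its members weigh both the merit of
each option and its popularity among their neighbors. Liu and Chen recently
studied this situation under introspection dynamics, with utilities that are
affine in the neighbors' choices. They showed that, to first order in the
selection intensity, the long-run frequency of an option depends on a finite
weighted network only through its average degree. Their proofs expand the
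stationary distribution of the whole population, and one may ask whether this
is needed. We show that it is not. The balance equation for one individual
implies that every individual is nearly unbiased, and inserting this bound
back into the same equation yields the formula. One further inequality covers
finitely many networks that switch according to an irreducible Markov chain
unaffected by the choices. The argument uses no potential function, no
enumeration of states, and no derivative of the stationary distribution. It
also gives an explicit error bound which, for a given maximum weighted degree,
is independent of the population size and the switching rates.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Groups of people, animals and robots regularly have to settle on one of
several alternatives. Their members seldom decide in isolation, and the
outcome can depend as much on who observes whom as on the quality of the
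alternatives. A basic task of theory is to identify the features of the
interaction network that matter, and to explain why the others do not.

Introspection dynamics, introduced by Couto et al.~\cite{CGH}, is a convenient
setting for this task. Under this rule, an individual compares its current
payoff with the payoff it would receive after switching. Couto and Pal showed
that the stationary distribution is a product measure for additive games, in
which the gain from switching does not depend on the other players~\cite{CP}.
Foster et al.\ extended this result to include mutation, by a short argument:
with two actions, the outcome of a revision does not depend on the reviser's
previous action~\cite{FKK}. Social influence makes the game non-additive. For
this case, Liu and Chen derived the average frequency of an option under weak
selection, both on a static weighted network and on randomly switching
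networks~\cite[Theorems~1 and~2]{LC}. In both settings, the network enters the
first-order term only through an average degree.

The proofs in~\cite{LC}, which are the only ones known to us, work with the
distribution of all $N$ choices. For a static network, they construct a
potential, verify detailed balance to obtain a Gibbs distribution of the kind
familiar from logit choice~\cite{Blume}, differentiate it, and evaluate sums
over $2^N$ states. For switching networks, they start from the vanishing mean
drift of the frequency, expand the transition matrix and the stationary
distribution about neutrality, and reuse those sums. Reduction to the neutral
stationary distribution is also the method used for related self-evaluation
rules~\cite{Zhou}. Can the formula be reached without determining or
perturbing any distribution of population states?

In this work we show that it can. With two options, introspection is Glauber's
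dynamics for an Ising model~\cite{Glauber}. We use only the classical
evolution equation for the mean of one spin~\cite{Glauber,SK}, whose
stationary form is the Callen--Suzuki identity~\cite{Callen,Suzuki} (see
also~\cite[Section~3.1]{SJ}). We rederive it from the same observation that
Foster et al.\ used. Its average over individuals is the zero-drift relation
in~\cite{LC}. The simplification comes from postponing that average, because
the individual equations bound their own interaction terms. Our contributions
are the following.

(1) We prove the static formula of Liu and Chen, on every finite weighted
network, by applying the single-individual identity twice.

(2) We prove their dynamic formula in the same way, adding one application of
the elementary maximum principle for averages. The switching may follow any
irreducible Markov chain on finitely many networks that is unaffected by the
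options.

(3) In both cases the proof bounds the remainder explicitly. Whenever the
first-order coefficient is nonzero, this gives a definite range of selection
intensities on which its sign identifies the dominant option.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:static}
and~\ref{sec:dynamic} state the results for static and dynamic networks, and
Section~\ref{sec:discussion} discusses the scope of the argument. Complete
proofs are given in Appendix~A.

\section{Model of social influence under introspection dynamics}
\label{sec:model}

We adopt the model and notation of~\cite{LC}. There are $N$ individuals on an
undirected graph with weights $\omega_{ij}=\omega_{ji}\ge0$ and
$\omega_{ii}=0$. The weighted degrees $d_i=\sum_j\omega_{ij}$ have mean
$\bar d$ and maximum $d_{\max}$. A state is a vector
$\mathbf{s}\in\{0,1\}^N$, where $s_i=1$ stands for option $A$ and $s_i=0$ for
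option $B$. Individual $i$ assigns to the options the utilities
\begin{equation}\label{eq:U}
U_i(A)=\Pi_A+k_A\Pi_A\sum_j\omega_{ij}s_j,\qquad
U_i(B)=\Pi_B+k_B\Pi_B\sum_j\omega_{ij}(1-s_j).
\end{equation}
Here $\Pi_A,\Pi_B$ are intrinsic values and $k_A,k_B\ge0$ measure social
influence. We write $\Delta_i=U_i(A)-U_i(B)$.

In each step, one uniformly chosen individual $i$ revises its option. It moves
from $B$ to $A$ with probability $1/(1+e^{-\beta\Delta_i})$, and from $A$ to
$B$ with probability $1/(1+e^{\beta\Delta_i})$, where $0\le\beta<\infty$ is
the selection intensity.

It helps to center the options by setting $\sigma_i=2s_i-1\in\{-1,1\}$.
Substituting $s_j=(1+\sigma_j)/2$ in Eq.~\eqref{eq:U} gives
\begin{equation}\label{eq:Delta}
\Delta_i=h_i+J\sum_j\omega_{ij}\sigma_j,
\end{equation}
where
\[
h_i=\Pi_A-\Pi_B+\frac{d_i}{2}(k_A\Pi_A-k_B\Pi_B),\qquad
J=\frac{k_A\Pi_A+k_B\Pi_B}{2}.
\]
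Errors will be measured by the constant
\begin{equation}\label{eq:D}
D=|\Pi_A-\Pi_B|+d_{\max}\max\{|k_A\Pi_A|,|k_B\Pi_B|\}.
\end{equation}
We have $|J|d_i\le D$, and Eq.~\eqref{eq:U} shows that $|\Delta_i|\le D$ in
every state. Table~\ref{tab} collects the notation used in the proofs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Notation used in the proofs}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\sigma_i$ & option of individual $i$, coded as $+1$ for $A$ and $-1$ for $B$\\
$\Delta_i$ & utility advantage of $A$ for individual $i$\\
$h_i$ & constant term of $\Delta_i$ in Eq.~\eqref{eq:Delta}\\
$J$ & coupling between neighbors per unit weight\\
$D$ & common upper bound for $|\Delta_i|$ and $|J|d_i$\\
$\tau_i$ & $\tanh(\beta\Delta_i/2)$, the mean outcome of a revision by $i$\\
\hline
\end{tabular}
\end{table}

\section{Decision outcomes in static networks}\label{sec:static}

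\subsection{Theoretical analysis}

Every single change of option has positive probability, so the chain is
irreducible and has a unique stationary distribution. Let $\E$ denote
expectation for the chain started from this distribution. The average
frequency of option $A$ is
\begin{equation}\label{eq:f}
\bar f_A=\frac1N\sum_i\E[s_i]=\frac12+\frac1{2N}\sum_i\E[\sigma_i].
\end{equation}

Put $\tau_i=\tanh(\beta\Delta_i/2)$, and let a prime mark the value of a
variable after one step. All that we need from the update rule is the identity
\begin{equation}\label{eq:step}
\E[\sigma_i'\mid\text{current state}]
=\Bigl(1-\frac1N\Bigr)\sigma_i+\frac1N\tau_i,
\end{equation}
together with the pointwise bounds
\begin{equation}\label{eq:tanh}
|\tau_i|\le\frac{\beta D}{2},\qquad
\Bigl|\tau_i-\frac\beta2\Delta_i\Bigr|\le\frac{\beta^2D^2}{4}.
\end{equation}
Both are checked at the start of Appendix~A. They lead to the following
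quantitative form of~\cite[Theorem~1]{LC}.

\begin{theorem}\label{thm:static}
In the model of Section~\ref{sec:model}, for every finite weighted network and
every $\beta\ge0$,
\begin{equation}\label{eq:static}
\bar f_A=\frac12+\frac\beta4
\left[\Pi_A-\Pi_B+\frac{\bar d}{2}(k_A\Pi_A-k_B\Pi_B)\right]+R,
\qquad |R|\le\frac{\beta^2D^2}{4}.
\end{equation}
In particular, $R=O(\beta^2)$ as $\beta\to0$.
\end{theorem}

\noindent\textbf{Remark 1.} The proof in Appendix~A explains why only $\bar d$
appears. Each neighbor holds $A$ with probability $1/2+O(\beta)$. Since
$\Delta_i$ is affine, its mean is then $h_i+O(\beta)$, however the neighbors
are correlated. The bracket in Eq.~\eqref{eq:static} is the average of the
$h_i$.

\medskip
Denote this bracket by $C$. Comparing $\beta|C|/4$ with the bound on $R$ gives
the dominance condition.

\begin{corollary}\label{cor:static}
If $C\ne0$ and $0<\beta<|C|/D^2$, then $\bar f_A-1/2$ has the sign of $C$. If
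in addition $\Pi_A>0$ and $\bar d>0$, then $\bar f_A>1/2$ exactly when
\[
k_A>k_A^*=\frac{2}{\bar d}\Bigl(\frac{\Pi_B}{\Pi_A}-1\Bigr)
+k_B\frac{\Pi_B}{\Pi_A}.
\]
\end{corollary}

\noindent\textbf{Remark 2.} The case $k_A=k_A^*$, where $C=0$, is not singled
out in~\cite[Corollary~1]{LC}, but a first-order formula cannot decide it. For
$C=0$ we show at the end of Appendix~A that
\begin{equation}\label{eq:tie}
\bar f_A=\frac12+\frac{\beta^2}{32}
\bigl[(k_A\Pi_A)^2-(k_B\Pi_B)^2\bigr]\frac1N\sum_j(d_j-\bar d)^2+O(\beta^3).
\end{equation}
If $\Pi_B>\Pi_A>0$, then $C=0$ forces $k_A\Pi_A>k_B\Pi_B\ge0$. On a network
with unequal degrees, $A$ is therefore dominant for small $\beta>0$ even at
the threshold. Thus the assumption $C\ne0$ cannot be dropped.

\subsection{Numerical example}

Take $\Pi_A=10$, $\Pi_B=12$, $k_A=0.15$ and $k_B=0.1$, one of the parameter
sets of~\cite{LC}. On a regular network of degree $4$ we have $C=-1.4$ and
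$D=8$, so $B$ is dominant for $0<\beta<7/320$. On a regular network of degree
$20$ we have $C=1$ and $D=32$, so $A$ is dominant for $0<\beta<1/1024$. These
sufficient ranges are the same for all population sizes.

\section{Decision outcomes in dynamic networks}\label{sec:dynamic}

We now let the network switch at random, as in~\cite{LC,SMP}.

\subsection{Individual decision process}

Let $G_1,\dots,G_L$ be weighted networks on the same $N$ individuals. A
superscript $(\delta)$ marks a quantity computed on $G_\delta$. The state is
now a pair $(\mathbf{s},\xi)$, where $\xi$ is the index of the current
network. Each step begins with one revision on $G_\xi$, and $\Delta_i$ and
$\tau_i$ refer to that network. In Eq.~\eqref{eq:D}, we take $d_{\max}$ to be
the largest weighted degree in any of the $L$ networks. With these
conventions, Eqs.~\eqref{eq:step} and~\eqref{eq:tanh} remain valid.

\subsection{Network switching process}

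After the revision, the index moves from $\delta$ to $\gamma$ with probability
$q_{\delta\gamma}$, regardless of the old and new options. We assume only that
$\mathbf{Q}=(q_{\delta\gamma})$ is irreducible. It then has a unique
stationary distribution $\mathbf{y}$, and every $y_\delta$ is positive.

The rule of~\cite{LC} is the special case with $L>1$, expected durations
$1\le t_\delta<\infty$, and
\begin{equation}\label{eq:q}
q_{\delta\delta}=1-\frac1{t_\delta},\qquad
q_{\delta\gamma}=\frac1{t_\delta(L-1)}\quad(\gamma\ne\delta).
\end{equation}
Here $t_\delta q_{\delta\gamma}=t_\gamma q_{\gamma\delta}$, and summing over
$\delta$ shows that $y_\delta=t_\delta/\sum_k t_k$.

\subsection{Theoretical analysis}

Along any sequence of at least $N$ networks, every option vector can be turned
into every other, because a reviser may either switch or stay. Hence the joint
chain is irreducible. We again write $\E$ for its stationary expectation, and
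define $\langle f_A\rangle$ by the right-hand side of Eq.~\eqref{eq:f}. The
next result contains~\cite[Theorem~2]{LC}.

\begin{theorem}\label{thm:dynamic}
Suppose that the networks $G_1,\dots,G_L$ switch exogenously according to an
irreducible matrix $\mathbf{Q}$ with stationary distribution $\mathbf{y}$, and
let $\langle d\rangle=\sum_\delta y_\delta\bar d^{(\delta)}$. For every
$\beta\ge0$,
\begin{equation}\label{eq:dynamic}
\langle f_A\rangle=\frac12+\frac\beta4
\left[\Pi_A-\Pi_B+\frac{\langle d\rangle}{2}(k_A\Pi_A-k_B\Pi_B)\right]+R,
\qquad |R|\le\frac{\beta^2D^2}{4}.
\end{equation}
For the rule in Eq.~\eqref{eq:q},
$\langle d\rangle=\sum_\delta t_\delta\bar d^{(\delta)}/\sum_k t_k$.
\end{theorem}

\noindent\textbf{Remark 3.} The only new issue is that the options may be
correlated with the current network. Appendix~A deals with it by showing that
each individual is nearly unbiased even conditionally on that network. For
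$L=1$ we recover Theorem~\ref{thm:static}.

\medskip
Writing $\langle C\rangle$ for the bracket in Eq.~\eqref{eq:dynamic}, we
obtain the dominance condition as before.

\begin{corollary}
In the setting of Theorem~\ref{thm:dynamic}, if $\langle C\rangle\ne0$ and
$0<\beta<|\langle C\rangle|/D^2$, then $\langle f_A\rangle-1/2$ has the sign
of $\langle C\rangle$. If in addition $\Pi_A>0$ and $\langle d\rangle>0$, then
$\langle f_A\rangle>1/2$ exactly when
\[
k_A>\frac{2}{\langle d\rangle}\Bigl(\frac{\Pi_B}{\Pi_A}-1\Bigr)
+k_B\frac{\Pi_B}{\Pi_A}.
\]
\end{corollary}

\subsection{Numerical example}

Keep the parameters of the previous example, and let $G_1$ and $G_2$ be
regular of degrees $4$ and $20$. Under Eq.~\eqref{eq:q}, the coefficient
$\langle C\rangle=(t_2-1.4\,t_1)/(t_1+t_2)$ is positive exactly when
$t_2>1.4\,t_1$. For $t_2=3t_1$ it equals $0.4$, so $A$ is dominant for
$0<\beta<1/2560$. This holds whether the network changes every few steps or
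only very rarely.

\section{Discussion}\label{sec:discussion}

We have derived both weak-selection formulas of Liu and Chen from the balance
equation of a single individual. A crude use of that equation shows that all
biases are of order $\beta$, and a second use converts this into the
first-order term. The stationary distribution of the options is never
computed, even at $\beta=0$, and its regularity in $\beta$ is never invoked.
This is also why the error bound involves neither the number of states nor the
speed of switching.

The argument makes clear which assumptions matter. It uses that the utility
difference is bounded and affine in the neighbors' options, and that a
revision forgets the previous option. It uses neither connectivity nor the
symmetry of the weights. Both theorems therefore hold on directed networks,
with $d_i=\sum_j\omega_{ij}$ the total weight that $i$ gives to others.
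Symmetry is needed only for Eq.~\eqref{eq:tie}.

Two limitations remain. The estimates are informative only when $\beta D$ is
small, which is restrictive on networks with large hubs. In addition, the
switching must be exogenous. If it depends on the options, the weights
$y_\delta$ become part of the unknown and Eq.~\eqref{eq:cond} below no longer
applies. It would be interesting to find a comparably short treatment of such
coevolving networks.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

\section*{Derivation of Eqs.~\eqref{eq:step} and~\eqref{eq:tanh}}

Since $1-1/(1+e^{x})=1/(1+e^{-x})$, a reviser $i$ ends up with $A$ with
probability $p=1/(1+e^{-\beta\Delta_i})$, whichever option it held. Its new
value of $\sigma_i$ thus has mean $2p-1=\tau_i$. Individual $i$ revises with
probability $1/N$ and is otherwise unchanged, which gives
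Eq.~\eqref{eq:step}.

For real $x$ we have $|\tanh x|\le\min\{|x|,1\}$, and hence
$|x-\tanh x|=\int_0^{|x|}\tanh^2u\,du\le x^2$. Taking $x=\beta\Delta_i/2$ and
using $|\Delta_i|\le D$ gives Eq.~\eqref{eq:tanh}.

\section*{Proof of Theorem~\ref{thm:static}}

By stationarity $\E[\sigma_i']=\E[\sigma_i]$, so Eq.~\eqref{eq:step} gives
\begin{equation}\label{eq:balance}
\E[\sigma_i]=\E[\tau_i]\qquad\text{for all }i.
\end{equation}
The first bound in Eq.~\eqref{eq:tanh} now yields
$|\E[\sigma_j]|\le\beta D/2$ for all $j$. Hence, by Eq.~\eqref{eq:Delta},
\begin{equation}\label{eq:field}
\bigl|\E[\Delta_i]-h_i\bigr|\le|J|d_i\,\frac{\beta D}{2}
\le\frac{\beta D^2}{2}.
\end{equation}
Using Eq.~\eqref{eq:balance} again, this time with the second bound in
Eq.~\eqref{eq:tanh}, we get
\begin{equation}\label{eq:final}
\Bigl|\E[\sigma_i]-\frac\beta2h_i\Bigr|
\le\E\Bigl|\tau_i-\frac\beta2\Delta_i\Bigr|
+\frac\beta2\bigl|\E[\Delta_i]-h_i\bigr|
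\le\frac{\beta^2D^2}{2}.
\end{equation}
The mean of the $h_i$ is the bracket in Eq.~\eqref{eq:static}, so the theorem
follows from Eq.~\eqref{eq:f}. \qed

\section*{Proof of Theorem~\ref{thm:dynamic}}

The stationary law of $\xi$ is invariant under $\mathbf{Q}$, so it is
$\mathbf{y}$. Write $\E_\delta$ for expectation conditional on $\xi=\delta$.
Given the current state, $\xi'$ is independent of $\sigma_j'$. Stationarity
and Eq.~\eqref{eq:step} therefore give
\begin{equation}\label{eq:cond}
y_\gamma\E_\gamma[\sigma_j]
=\E\bigl[\sigma_j'\mathbf{1}_{\{\xi'=\gamma\}}\bigr]
=\sum_\delta y_\delta q_{\delta\gamma}\,
\E_\delta\Bigl[\Bigl(1-\frac1N\Bigr)\sigma_j+\frac1N\tau_j\Bigr].
\end{equation}
Choose $j$ and $\gamma$ to maximize $|\E_\gamma[\sigma_j]|$, and call the
maximum $\mu$. The weights $y_\delta q_{\delta\gamma}$ sum to $y_\gamma>0$, so
Eqs.~\eqref{eq:cond} and~\eqref{eq:tanh} imply
\[
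\mu\le\Bigl(1-\frac1N\Bigr)\mu+\frac1N\cdot\frac{\beta D}{2},
\qquad\text{that is,}\qquad \mu\le\frac{\beta D}{2}.
\]
Equation~\eqref{eq:Delta} on $G_\delta$ now gives
$|\E_\delta[\Delta_i]-h_i^{(\delta)}|\le|J|d_i^{(\delta)}\mu\le\beta D^2/2$.
Set $h_i=\sum_\delta y_\delta h_i^{(\delta)}$. Averaging over $\delta$, we
obtain $|\E[\Delta_i]-h_i|\le\beta D^2/2$, as in Eq.~\eqref{eq:field}.
Equation~\eqref{eq:balance} still follows from stationarity, so
Eq.~\eqref{eq:final} holds as written. The mean of the $h_i$ is now the
bracket in Eq.~\eqref{eq:dynamic}, and averaging over $i$ proves the theorem.
\qed

\section*{Derivation of Eq.~\eqref{eq:tie}}

This calculation is used only in Remark~2. On a static network,
Eq.~\eqref{eq:balance} and $\tanh x=x+O(x^3)$ give
$\E[\sigma_i]=\frac\beta2\E[\Delta_i]+O(\beta^3)$. Inserting
Eqs.~\eqref{eq:Delta} and~\eqref{eq:final}, we find
\[
\E[\sigma_i]=\frac\beta2h_i+\frac{\beta^2J}{4}\sum_j\omega_{ij}h_j
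+O(\beta^3).
\]
Since $\sum_i\omega_{ij}=d_j$ by symmetry, Eq.~\eqref{eq:f} becomes
\[
\bar f_A=\frac12+\frac{\beta C}{4}+\frac{\beta^2J}{8N}\sum_jd_jh_j
+O(\beta^3).
\]
If $C=0$, then $h_j=\frac12(d_j-\bar d)(k_A\Pi_A-k_B\Pi_B)$.
Equation~\eqref{eq:tie} follows from the definition of $J$ and the identity
$\sum_jd_j(d_j-\bar d)=\sum_j(d_j-\bar d)^2$.

\end{document}
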